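# Separability on All Minibatches: A Quadratic Width Law for Slicing Adversarial Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of slicing adversarial networks (SANs) relates the distance between two feature means to sliced optimal transport through a condition called *separability*. We ask how many features this condition costs when one injective feature map must satisfy it for every pair of minibatches of size $m$, drawn with repetition from $n$ points. For $n$ polynomial in $m$, the answer is $\Theta(\min\{n,m^2\})$, although $m$ features already make the mean discrepancy a distance on such batches. For all $n\ge m^2$, we determine the answer up to a factor $O(\log m)$. The lower bound needs no assumption on norms, margins or architecture. The matching construction makes the mean discrepancy equal to the max-sliced Wasserstein distance of the features. For well-conditioned maps and $n\ge m^2$, we also show that separability up to a small relative error $\varepsilon$ costs $m\min\{m,1/\varepsilon\}$ features, up to a factor $O(\log n)$. Finally, we address a problem of Naszódi, Szilágyi and Weiner. For $k\ge2$ and $D\ge k^2$, the largest Erdős-antipodal set of rank $k$ in $\mathbb R^D$ has log-cardinality of order $D/k^2$, up to a factor $O(\log k)$. The previous upper bound was $O(D/k)$.

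## 1 Introduction

A GAN discriminator usually has the form $\langle\omega,h(x)\rangle$, with a feature map $h:X\to\mathbb R^D$ and a last layer $\omega$. Takida et al. (2024) argued that it can measure a distance between distributions without being optimal, provided that three conditions hold. The direction $\omega$ should point along the difference of the feature means. The map $h$ should be injective. It should also be *separable*: the two distributions should be stochastically ordered after projection onto that direction. Their method, SAN, is designed to enforce the first condition. They examined separability experimentally and left its theory open.

Separability concerns one pair of measures, while a distance concerns all pairs in a class. A natural class to start with is the one on which discriminators are evaluated.

**Definition 1.1 (Batch separability).** Let $\mathcal E_m(X)$ be the set of measures $\frac1m\sum_{i=1}^m\delta_{x_i}$ with $x_i\in X$, repetitions allowed. A map $h$ is *$m$-separable* if it is separable for every pair in $\mathcal E_m(X)$.

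**Question 1.2.** How wide must an injective $m$-separable feature map be?

One might expect a width linear in $m$. Indeed, label the points by distinct reals $t_x$ and put $h(x)=(t_x,\dots,t_x^m)$. By Newton's identities, the feature mean determines the batch (Zaheer et al., 2017). Thus $m$ features make the mean discrepancy a distance on $\mathcal E_m(X)$.

We show that separability is quadratically more expensive (Table 1). Section 3 turns it into a geometric test. Section 4 uses the test to extract a nearly diagonal matrix from the features, and Section 5 deduces the lower bound. Section 6 gives matching constructions and the application to antipodal sets. Section 7 treats approximate separability. Proofs are in Appendix A, and earlier work and limitations are discussed in Appendix B.

**Table 1.** Least width for each property to hold on all pairs in $\mathcal E_m(X)$, when $m^2\le|X|\le m^p$ with $p$ fixed and $m\ge20$.

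| Property | Lower bound | Upper bound |
|---|---|---|
| Mean discrepancy is a distance | | $m$ (known) |
| 2-conditioned and separable up to error $\varepsilon\in[1/m,1/36]$ | $\Omega(m/\varepsilon)$ | $O(m\log m/\varepsilon)$ |
| Injective and separable | $\Omega(m^2)$ | $O(m^2)$ |
| Injective, and mean discrepancy equals max-sliced distance | $\Omega(m^2)$ | $O(m^2)$ |

## 2 Preliminaries

### 2.1 Notations

The sample space $X$ has $n\ge2$ points, and measures on $X$ are identified with vectors in $\mathbb R^n$. Norms are Euclidean and logarithms are natural unless indicated. The letters $c,C$ denote positive absolute constants. Sums over multisets count multiplicities. Following Takida et al. (2024), we write
$$d_h(\mu,\nu)=\mathbb E_\mu h-\mathbb E_\nu h,\qquad \mathrm{FM}^*_h(\mu,\nu)=\|d_h(\mu,\nu)\|.$$
When $d_h\ne0$, the *optimal direction* is $\omega^*=d_h/\|d_h\|$.

### 2.2 Separability and Sliced Optimal Transport

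Put $f=\langle d_h(\mu,\nu),h\rangle$. The map $h$ is *separable* for $(\mu,\nu)$ if
$$(\mu-\nu)(f>\xi)\ge0\qquad\text{for all }\xi\in\mathbb R. \tag{1}$$
This is Definition 4.2 of Takida et al. (2024), with nothing required when $d_h=0$. It depends only on $\mu-\nu$ up to a positive factor, and it is unchanged by translating $h$.

For a unit vector $\omega$, let $W_h^\omega(\mu,\nu)$ be the Wasserstein-1 distance between the laws of $g=\langle\omega,h\rangle$ under $\mu$ and $\nu$. Its maximum over $\omega$ is the max-sliced distance of the features, $\text{max-ASW}_h(\mu,\nu)$. With $\sigma=\mu-\nu$, the standard one-dimensional formulas are
$$W_h^\omega=\int|\sigma(g>\xi)|\,d\xi=\max_{\mathrm{Lip}(\phi)\le1}\int\phi(g)\,d\sigma,\qquad \langle\omega,d_h\rangle=\int\sigma(g>\xi)\,d\xi. \tag{2}$$
Consequently,
$$\mathrm{FM}^*_h\le W_h^{\omega^*}\le\text{max-ASW}_h, \tag{3}$$
and the first inequality is an equality exactly when $h$ is separable.

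The second inequality can remain strict. For example, the identity map of $\mathbb R^2$ is separable for $\mu=\frac12(\delta_{(s,1)}+\delta_{(s,-1)})$ and $\nu=\delta_0$ with $0<s<1$, but $\mathrm{FM}^*=s$ and $\text{max-ASW}\ge1$. Our main lower bound assumes only the first equality in (3). The matching constructions achieve both.

### 2.3 Nearly Diagonal Matrices

Let $M$ be a real $N\times N$ matrix with $M_{ii}=1$ and $|M_{ij}|\le\gamma$ for $i\ne j$. Its trace is at most the sum of its singular values, so $N^2\le\operatorname{rank}(M)\|M\|_F^2$. This gives the classical bound
$$\operatorname{rank}M\ge\frac{N}{1+(N-1)\gamma^2}. \tag{4}$$
Alon (2009, Theorem 1.1) proved that, if $N^{-1/2}\le\gamma<1/4$, then
$$\operatorname{rank}M\ge\frac{c\log N}{\gamma^2\log(1/\gamma)}. \tag{5}$$
Neither bound requires symmetry.

## 3 Formulation of Question 1.2

Let $D^*(n,m)$ be the least $D$ for which an injective $m$-separable map $X\to\mathbb R^D$ exists. In this section and the next, we fix such a map with $m\ge2$, in any dimension $D$, and put $V=h(X)$.

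The lower bound uses only one consequence of stochastic order, namely that the largest scores are ordered.

**Lemma 3.1 (Maximum test).** *Let $P,Q$ be nonempty multisets in $V$ of the same size, at most $m$. Put $v=\sum_{x\in P}x-\sum_{x\in Q}x$. Then*
$$\max_{x\in Q}\langle v,x\rangle\le\max_{x\in P}\langle v,x\rangle.$$
*In particular, all $x,y,z\in V$ satisfy*
$$-\frac{1}{m-1}\|x-y\|^2\le\langle x-y,z-y\rangle\le\frac m{m-1}\|x-y\|^2. \tag{6}$$

Inequality (6) says that triangles in $V$ are almost non-obtuse. The $2^D$ vertices of a cube satisfy it for every $m$, so a bound that grows with $m$ must use batches with many distinct points.

## 4 Consequences of Separability: Analysis by Two Families of Directions

### 4.1 Strategy for Answering Question 1.2

We seek $n-1$ pairs of vectors whose matrix of inner products is nearly diagonal. The difficulty is that distances in $V$ may range over arbitrarily many scales. An error that is negligible at one point can therefore be large at another.

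We order $V$ by distance from a base point and attach two directions to each point. Both lead into the convex hull of its predecessors. The first is almost constant, as a linear functional, on those predecessors. The second has increments bounded by *squared* distances between them. One estimate controls the entries below the diagonal and the other controls those above it. Both are expressed in the scale of the row, so the scales cancel when the rows are normalized.

### 4.2 Flat Directions for Entries Below the Diagonal

**Lemma 4.1.** *Let $m\ge6$, $y\in V$ and $Y\subseteq V\setminus\{y\}$. Suppose that some $o\in Y$ satisfies $\|x-o\|\le\|y-o\|$ for all $x\in Y$. Let $y+a$ be the point of $\operatorname{conv}Y$ nearest to $y$, and write $a=\sum_{x\in Y}\lambda_x(x-y)$ with $\lambda$ a probability vector. Then $a\ne0$, and*
$$\sum_{x\in Y}\lambda_x\|x-y\|^2\le\frac{2m}{m-5}\|a\|^2, \tag{7}$$
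$$\|a\|^2\le\langle a,z-y\rangle\le\frac m{m-5}\|a\|^2\qquad(z\in Y). \tag{8}$$

The weights $\lambda$ need not describe a batch, so Lemma 3.1 cannot be applied to them directly. The proof instead approximates each $z$ by a batch from the support of $\lambda$, using a penalty on distance from $y$.

### 4.3 Smooth Directions for Entries Above the Diagonal

**Lemma 4.2.** *Let $m\ge4$, $y\in V$ and $\emptyset\ne Y\subseteq V\setminus\{y\}$. There is $b\in\operatorname{conv}Y-y$ such that*
$$|\langle b,z-z'\rangle|\le\frac{3m-1}{(m-1)(m-3)}\|z-z'\|^2\qquad(z,z'\in Y). \tag{9}$$

Here the same penalty provides a margin. After three copies of any $z\in Y$ are added to the optimized batch, $z$ has the largest score in it. The maximum test then compares $z$ directly with $z'$.

Combining the two lemmas gives the main step.

**Proposition 4.3.** *If $m\ge20$, there is an $(n-1)\times(n-1)$ matrix of rank at most $D$ with unit diagonal and all other entries at most $10/m$ in absolute value.*

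## 5 How Wide Must a Separable Discriminator Be?

**Theorem 5.1 (Quadratic width).** *Let $|X|=n$, and let $h:X\to\mathbb R^D$ be injective and $m$-separable.*

*(a) If $m\ge20$, then*
$$D\ge\frac{n-1}{1+100(n-2)/m^2}.$$

*(b) If $m\ge2$ and $n\ge m^2$, then*
$$D\ge c\,\frac{m^2\log n}{\log m}.$$

When $n=o(m^2)$, part (a) gives $D\ge(1-o(1))(n-1)$, so one-hot encoding is asymptotically optimal. For $m=2048$ and $n=10^6$, it requires more than $40{,}000$ features.

By (3), the theorem applies to every injective map with $\mathrm{FM}^*_h=\text{max-ASW}_h$ on $\mathcal E_m(X)$. No alternative hypothesis can therefore deliver this identity at a smaller width.

The theorem also applies to a single target $\mu_0$ of full support on $X$. Suppose that $h$ is separable for $(\mu_0,\nu)$ whenever $\nu$ is sufficiently close to $\mu_0$ and differs from it at no more than $2m$ points. Given $\mu',\nu'\in\mathcal E_m(X)$, take $\nu=\mu_0-s(\mu'-\nu')$ with small $s>0$. This shows that $h$ is $m$-separable.

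## 6 Separable Feature Maps of Optimal Width

Let $S$ be the vertex set of a simplex. For $x\in S$, let $g_x$ be the gradient, within the affine hull of $S$, of the barycentric coordinate of $x$. The simplex is *non-obtuse* if $\langle g_x,g_y\rangle\le0$ for all $x\ne y$. Geometrically, no dihedral angle exceeds $\pi/2$.

The next lemma translates the classical correspondence between such simplices and graph Laplacians (Fiedler, 2011).

**Lemma 6.1.** *Let $S\subset\mathbb R^D$ be affinely independent, and let $h$ be the inclusion map. The following are equivalent.*

1. *$S$ is non-obtuse.*
2. *$\mathrm{FM}^*_h=\text{max-ASW}_h$ for all pairs of probability measures on $S$.*
3. *$h$ is separable for all such pairs.*

Call a set of unit vectors *$\gamma$-incoherent* if its pairwise inner products have absolute value at most $\gamma$.

**Lemma 6.2.** *Any $\frac1{4k}$-incoherent set of at most $k$ vectors is the vertex set of a non-obtuse simplex.*

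Standard constructions of incoherent sets now give the upper bound.

**Theorem 6.3.** *Let $n,m\ge2$, and let $p$ be a positive integer with $n\le m^p$. There is an injective $h:X\to\mathbb R^D$ with*
$$D\le\min\{n-1,\ 256p^2m^2,\ \lceil256m^2\log n\rceil\}$$
*such that $\mathrm{FM}^*_h(\mu,\nu)=\text{max-ASW}_h(\mu,\nu)$ whenever $\mu$ and $\nu$ each have at most $m$ atoms. In particular, for $m\ge20$,*
$$\tfrac12\min\{n-1,\ m^2/100\}\le D^*(n,m)\le\min\{n-1,\ 256p^2m^2\}.$$

**Comparison with spherical codes.** For very large $n$, our bounds differ by a factor $O(\log m)$. The same gap occurs in the classical bounds for incoherent sets, and the two problems are nearly equivalent. Let $\mathsf C(D,\gamma)$ be the largest size of a $\gamma$-incoherent set in $\mathbb R^D$. Let $n^*(D,m)$ be the largest $n$ with $D^*(n,m)\le D$.

**Corollary 6.4.** *For $m\ge20$,*
$$\mathsf C\Big(D,\frac1{8m}\Big)\le n^*(D,m)\le1+\big(1+\lceil\log_2m\rceil\big)\,\mathsf C\Big(D,\frac{14}m\Big).$$

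**Comparison with antipodal sets.** Naszódi et al. (2025, Section 1.1) call $V\subset\mathbb R^D$ *Erdős-antipodal of rank $k$* if any $k+1$ of its points span a $k$-simplex that contains the orthogonal projection of $V$ onto its affine hull. They ask for the largest size $E(D,k)$ of such a set. Danzer and Grünbaum (1962) proved $E(D,1)=2^D$. The results of Naszódi et al. give $E(D,k)\le k(1+1/k)^D$ for $k\le D$, and $E(D,k)=D+1$ for $k\le D<2k$.

**Corollary 6.5.** *(a) If $k\le D<k^2/400$, then*
$$D+1\le E(D,k)\le1+\frac{D}{1-400D/k^2}.$$
*(b) If $k\ge2$ and $D\ge k^2$, then*
$$c\,\frac D{k^2}\le\log E(D,k)\le C\,\frac{D\log k}{k^2}.$$

Thus the simplex remains asymptotically extremal throughout the range $k\le D=o(k^2)$.

## 7 Approximate Separability

We next allow some transport in the wrong direction. Call $h$ *$(m,\varepsilon)$-separable* if
$$W_h^{\omega^*}(\mu,\nu)\le(1+\varepsilon)\,\mathrm{FM}^*_h(\mu,\nu)$$
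for all $\mu,\nu\in\mathcal E_m(X)$ with $d_h(\mu,\nu)\ne0$.

In this section we also use a quantitative form of injectivity. For $\kappa\ge1$, call $h$ *$\kappa$-conditioned* if, after multiplying it by a positive constant,
$$\|\mu-\nu\|\le\mathrm{FM}^*_h(\mu,\nu)\le\kappa\|\mu-\nu\|\qquad(\mu,\nu\in\mathcal E_m(X)).$$

**Theorem 7.1.** *Let $m\ge2$, $n\ge m^2$ and $0<\varepsilon\le1$. Put $\tau=\min\{m,1/\varepsilon\}$.*

*(a) There is a 2-conditioned $(m,\varepsilon)$-separable map with $D\le Cm\tau\log n$.*

*(b) If $\tau\ge9\kappa^2$, every $\kappa$-conditioned $(m,\varepsilon)$-separable map has $D\ge m\tau/(432\kappa^4)$.*

Up to the logarithm, the width of a well-conditioned map thus grows from linear to quadratic as the tolerance decreases to $1/m$. At that point exact separability becomes available.

## 8 Conclusion

For a fixed injective feature map on polynomially many points, separability on all batches of size $m$ has optimal width $\Theta(\min\{n,m^2\})$. The same width is optimal for the identity between the mean discrepancy and the max-sliced distance, which connects SAN to optimal transport. Arguments intended to cover narrower feature maps on all batches must therefore relax that identity. Theorem 7.1 quantifies one such relaxation for well-conditioned maps.

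## A Proofs

### A.1 The Lower Bound

**Proof of Lemma 3.1.** Add the same points to $P$ and $Q$ until both have size $m$, and let $\mu,\nu$ be the resulting empirical measures. The added points cancel in $\mu-\nu$, and $d_h(\mu,\nu)=v/m$. Apply (1) with $\xi$ equal to the maximum of $f$ on the original $P$. The left side is $-1/m$ times the number of points of the original $Q$ with $f>\xi$. That number must be zero, which proves the test.

Now let $P$ consist of $m$ copies of $y$, and let $Q$ consist of $x$ and $m-1$ copies of $z$. The test gives $\langle v,x-y\rangle\le0$, that is,
$$\|x-y\|^2+(m-1)\langle x-y,z-y\rangle\ge0.$$
This is the left inequality in (6). For the right inequality, exchange $x$ and $y$ and use
$$\langle x-y,z-y\rangle+\langle y-x,z-x\rangle=\|x-y\|^2.\qquad\square$$

The next two proofs share an elementary optimality condition.

**Lemma A.1.** *Let $S\subset\mathbb R^D$ be finite and nonempty, and let $u\in\mathbb R^D$. Among multisets in $S$ of a given positive size, let $B$ minimize*
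$$\Big\|u+\sum_{x\in B}x\Big\|^2+2\sum_{x\in B}\|x\|^2.$$
*Put $v=u+\sum_{x\in B}x$. Then*
$$\langle v+2w,w-x\rangle\ge\tfrac12\|w-x\|^2\qquad(x\in B,\ w\in S). \tag{10}$$

*Proof.* Replacing one copy of $x$ by $w$ changes the objective by
$$2\langle v,w-x\rangle+\|w-x\|^2+2\|w\|^2-2\|x\|^2=2\langle v+2w,w-x\rangle-\|w-x\|^2.$$
This change is nonnegative. $\square$

**Proof of Lemma 4.1.** Translate so that $y=0$. Let $S$ be the support of $\lambda$, and put
$$\rho=\|a\|^2,\qquad T=\sum_x\lambda_x\|x\|^2>0.$$
The nearest-point property gives $\langle a,z\rangle\ge\rho$ for all $z\in Y$, which is the left inequality in (8). Equality holds on $S$, because $\sum_x\lambda_x\langle a,x\rangle=\rho$.

Fix $z\in Y$. Apply Lemma A.1 to $S$, with multisets of size $m$ and $u=-(m-1)z$, to obtain $B$ and $v$. In Lemma 3.1, take $P=B$ and let $Q$ consist of $0$ and $m-1$ copies of $z$. The test vector is $v$, so some $x_*\in B$ satisfies $\langle v,x_*\rangle\ge0$. For every $w\in S$, (10) now gives
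$$\langle v,w\rangle\ge\tfrac12\|w-x_*\|^2-2\langle w,w-x_*\rangle=\tfrac12\|w+x_*\|^2-2\|w\|^2\ge-2\|w\|^2.$$
Averaging with the weights $\lambda$ yields $\langle v,a\rangle\ge-2T$. All points of $B$ lie in $S$, so $\langle v,a\rangle=m\rho-(m-1)\langle a,z\rangle$. Hence
$$(m-1)\langle a,z\rangle\le m\rho+2T\qquad(z\in Y). \tag{11}$$

The assumption on $o$ says that $\langle x,o\rangle\ge\|x\|^2/2$ for all $x\in Y$. Therefore $\langle a,o\rangle\ge T/2$. Taking $z=o$ in (11) gives $(m-5)T\le2m\rho$, which proves (7) and $\rho>0$. Substituting this bound into (11) gives
$$(m-1)\langle a,z\rangle\le m\rho\Big(1+\frac4{m-5}\Big)=\frac{m(m-1)}{m-5}\rho.$$
This is the right inequality in (8). $\square$

**Proof of Lemma 4.2.** Translate so that $y=0$. Apply Lemma A.1 to $Y$, with multisets of size $m-3$ and $u=0$. Let $B$ be the minimizer, and put $s=\sum_{x\in B}x$ and $b=s/(m-3)$.

Fix $z,z'\in Y$. Let $P$ consist of $B$ and three copies of $z$. Let $Q$ consist of $z'$ and $m-1$ copies of $0$. The test vector is $v=s+3z-z'$. For each $x\in B$, inequalities (10) and (6) give
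$$\langle v,z-x\rangle=\langle s+2z,z-x\rangle+\langle z'-z,x-z\rangle\ge\Big(\frac12-\frac1{m-1}\Big)\|z-x\|^2\ge0.$$
Thus $z$ maximizes $\langle v,\cdot\rangle$ on $P$, and Lemma 3.1 gives $\langle v,z'-z\rangle\le0$. Rearranging, and applying (6) to the points $z',z,0$, we obtain
$$\langle s,z'-z\rangle\le\|z'-z\|^2+2\langle z'-z,0-z\rangle\le\frac{3m-1}{m-1}\|z'-z\|^2.$$
The vector $s$ does not depend on $z$ or $z'$, so exchanging them proves (9). $\square$

**Proof of Proposition 4.3.** Fix $x_0\in V$ and list the other points as $x_1,\dots,x_{n-1}$ in nondecreasing order of distance from $x_0$. For $i\ge1$, put $Y_i=\{x_0,\dots,x_{i-1}\}$. Apply Lemmas 4.1 and 4.2 with $y=x_i$, $Y=Y_i$ and $o=x_0$ to obtain $a_i$ and $b_i$.

*Diagonal entries.* The vector $b_i$ is an average of vectors $z-x_i$ with $z\in Y_i$. By (8),
$$\langle a_i,b_i\rangle\ge\|a_i\|^2>0.$$

*Entries with $j<i$.* The vector $b_j$ is an average of differences of points of $Y_i$. By (8),
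$$|\langle a_i,b_j\rangle|\le\frac5{m-5}\|a_i\|^2.$$

*Entries with $j>i$.* Write $a_i=\sum_z\lambda_z(z-x_i)$. Every point in this expression belongs to $Y_j$. By (9) and then (7),
$$|\langle a_i,b_j\rangle|\le\frac{3m-1}{(m-1)(m-3)}\sum_z\lambda_z\|z-x_i\|^2\le\frac{2m(3m-1)}{(m-1)(m-3)(m-5)}\|a_i\|^2.$$

Both coefficients are at most $10/m$ for $m\ge20$. For the second, multiplication by $m$ gives
$$2\cdot\frac{3m-1}{m-1}\cdot\frac m{m-3}\cdot\frac m{m-5},$$
which is decreasing in $m$ and is below $9.75$ at $m=20$.

The matrix $M_{ij}=\langle a_i,b_j\rangle/\langle a_i,b_i\rangle$ therefore has the required entries. It factors through $\mathbb R^D$, so its rank is at most $D$. $\square$

**Proof of Theorem 5.1.** Part (a) follows from Proposition 4.3 and (4). For $m>40$ and $n\ge m^2$, we have $(n-1)^{-1/2}\le10/m<1/4$, so (5) gives part (b).

For $2\le m\le40$, it suffices to prove $n\le5^D$. We use the volume argument of Danzer and Grünbaum (1962). Let $K=\operatorname{conv}V$. By (6) and convexity,
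$$|\langle x-y,w-w'\rangle|\le\frac{m+1}{m-1}\|x-y\|^2\qquad(x,y\in V,\ w,w'\in K). \tag{12}$$
The sets $\frac45x+\frac15K$, for $x\in V$, lie in $K$. They are pairwise disjoint, because an intersection would give $w-w'=4(x-y)$ with $x\ne y$, while the coefficient in (12) is at most $3$. Comparing volumes in the affine hull of $K$ gives $n\le5^D$. $\square$

### A.2 The Constructions and Their Consequences

**Proof of Lemma 6.1.** The affine interpolant of a function $f:S\to\mathbb R$ has gradient $\nabla f=\sum_xf(x)g_x$. Since $\sum_xg_x=0$,
$$\|\nabla f\|^2=\sum_{\{x,y\}\subseteq S}-\langle g_x,g_y\rangle\,(f(x)-f(y))^2. \tag{13}$$

Assume statement 1. Let $f=\langle\omega,\cdot\rangle$ with $\|\omega\|=1$, and let $\phi$ be 1-Lipschitz. The coefficients in (13) are nonnegative, so $\|\nabla(\phi\circ f)\|\le\|\nabla f\|\le1$. Hence
$$\int\phi(f)\,d(\mu-\nu)=\langle\nabla(\phi\circ f),d_h(\mu,\nu)\rangle\le\mathrm{FM}^*_h(\mu,\nu).$$
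Together with (2) and (3), this proves statement 2. Statement 2 implies statement 3 by (3).

Assume statement 3. Fix $x\ne y$ and $t>0$, and put
$$v=g_x-tg_y,\qquad\sigma(z)=\langle g_z,v\rangle.$$
Barycentric coordinates sum to one and reproduce each point of the affine hull. Differentiating these identities along $v$ gives $\sum_z\sigma(z)=0$ and $\sum_z\sigma(z)z=v$.

On $S$, the function $\langle v,\cdot\rangle$ equals $\mathbf 1_x-t\mathbf 1_y$ up to a constant, so $x$ is its unique maximizer. Also, $\sigma$ is a positive multiple of a difference of probability measures. Applying (1) to the superlevel set $\{x\}$ gives
$$0\le\sigma(x)=\|g_x\|^2-t\langle g_x,g_y\rangle.$$
Letting $t\to\infty$ proves statement 1. $\square$

**Proof of Lemma 6.2.** Put $\gamma=1/(4k)$. The Gram matrix is strictly diagonally dominant, so the vectors are linearly independent. By Lemma 6.1, it remains to check separability.

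Rescale a nonzero difference $\sigma$ of probability measures so that its positive and negative parts each have mass one. The function $f(x)=\sum_y\sigma(y)\langle x,y\rangle$ then satisfies $|f(x)-\sigma(x)|\le2\gamma$.

Fix $\xi$. If $\{f>\xi\}$ contains no point of negative mass, or contains every point of positive mass, then $\sigma(f>\xi)\ge0$. Otherwise, some point of negative mass has $f>\xi$ and some point of positive mass has $f\le\xi$. This forces $|\xi|<2\gamma$. Every point of either kind then has $|\sigma(x)|<4\gamma$, so
$$\sigma(f>\xi)\ge1-4\gamma k=0.\qquad\square$$

**Proof of Theorem 6.3.** By Lemmas 6.1 and 6.2, it suffices to find $n$ vectors that are $1/(8m)$-incoherent. We use three standard choices.

First, take orthonormal vectors. Their affine hull has dimension $n-1$, and the conclusion is invariant under isometries.

Second, follow Kautz and Singleton (1964) and DeVore (2007). Choose a prime $q\in[8pm,16pm]$. To each polynomial of degree at most $p$ over $\mathbb F_q$, assign $q^{-1/2}$ times the indicator of its graph in $\mathbb F_q^2$. This gives $q^{p+1}\ge n$ unit vectors in dimension $q^2\le256p^2m^2$. Distinct graphs share at most $p$ points, so the inner products lie in $[0,p/q]\subseteq[0,1/(8m)]$.

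Third, draw the vectors independently and uniformly from $\{\pm D^{-1/2}\}^D$. By Hoeffding's inequality, they fail to be $\gamma$-incoherent with probability at most $n(n-1)e^{-D\gamma^2/2}$. This is less than one whenever
$$D\ge4\gamma^{-2}\log n. \tag{14}$$
Take $\gamma=1/(8m)$.

The final lower bound in the theorem follows from Theorem 5.1(a). $\square$

**Proof of Corollary 6.4.** The left inequality follows from Lemmas 6.1 and 6.2.

For the right inequality, use the vectors $a_i$ from the proof of Proposition 4.3. Let $j<i$. Since $a_j$ is an average of differences of points of $Y_i$, (8) gives
$$|\langle a_i,a_j\rangle|\le\frac5{m-5}\|a_i\|^2\le\frac7m\|a_i\|^2.$$
Since $a_i$ is a difference of two points of $\operatorname{conv}V$, (12) and (7) give
$$|\langle a_i,a_j\rangle|\le\frac{m+1}{m-1}\cdot\frac{2m}{m-5}\|a_j\|^2\le3\|a_j\|^2.$$
With $r=\|a_i\|/\|a_j\|$, the normalized vectors thus have inner product at most $\min\{7r/m,3/r\}$ in absolute value.

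Color $i$ by the residue of $\lfloor\log_2\|a_i\|\rfloor$ modulo $1+\lceil\log_2m\rceil$. For two indices of the same color, either $r<2$ or $r>m$. Each color class is therefore $14/m$-incoherent after normalization. Summing over the classes bounds $n-1$ as claimed. $\square$

**Proof of Corollary 6.5.** We first show that a set with at least $k+2$ points is Erdős-antipodal of rank $k$ exactly when all its $(k+2)$-point subsets are non-obtuse simplices.

In an Erdős-antipodal set, such a subset $S$ is affinely independent. Otherwise, each point of $S$ would lie in the $k$-dimensional affine hull of the others, and hence in their convex hull. This is impossible for an extreme point of $\operatorname{conv}S$.

For an affinely independent $S$, the projection of $x\in S$ onto the affine hull of $S\setminus\{x\}$ is $x-g_x/\|g_x\|^2$. Its barycentric coordinate at $y\ne x$ is $-\langle g_x,g_y\rangle/\|g_x\|^2$. All these projections lie in the corresponding facets exactly when $S$ is non-obtuse. This proves the equivalence.

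By Lemma 6.1, any finite Erdős-antipodal set with $n\ge k+2$ points is now $m$-separable for $m=\lfloor k/2\rfloor+1$.

In part (a), we have $k>400$, so Theorem 5.1(a) gives
$$D\ge\frac{n-1}{1+400(n-1)/k^2}.$$
Rearranging proves the upper bound, which is immediate when $n\le k+1$. The regular simplex proves the lower bound.

In part (b), Theorem 5.1(b) proves the upper bound when $n\ge k^2$. For smaller $n$, use $\log n\le2\log k$ and $D\ge k^2$. For the lower bound, use Lemma 6.2 and (14) with $\gamma=1/(4(k+2))$, or the regular simplex if it is larger. This gives
$$E(D,k)\ge\max\Big\{D+1,\ \big\lfloor e^{D/(64(k+2)^2)}\big\rfloor\Big\}\ge e^{cD/k^2}.\qquad\square$$

### A.3 Approximate Separability

**Proof of Theorem 7.1(a).** If $\varepsilon\le1/m$, use the random construction from Theorem 6.3. Its Gram matrices on at most $2m$ points have eigenvalues in $[3/4,5/4]$, so it is 2-conditioned.

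Otherwise, put $\delta=\sqrt\varepsilon/2$. The restricted isometry theorem (Foucart and Rauhut, 2013, Theorem 9.2) provides $n$ vectors in dimension at most $C\delta^{-2}m\log n$ such that every Gram matrix on at most $2m$ of them has eigenvalues in $[1-\delta,1+\delta]$. The resulting map is 2-conditioned.

Let $\mu\ne\nu$ belong to $\mathcal E_m(X)$, and work on the support of $\sigma=\mu-\nu$. If $G$ is the Gram matrix there, the score in (1) is $f=G\sigma$, and $\|f-\sigma\|\le\delta\|\sigma\|$. The angle between $f$ and $\sigma$ is therefore acute, with sine at most $\delta$. For every 1-Lipschitz $\phi$ with $\phi(0)=0$,
$$\langle\sigma,\phi(f)\rangle\le\|\sigma\|\|f\|\le\frac{\langle\sigma,f\rangle}{\sqrt{1-\delta^2}}\le(1+\varepsilon)\|d_h(\mu,\nu)\|^2.$$
By (2), the maximum of the left side is $\|d_h\|\,W_h^{\omega^*}$. Dividing by $\|d_h\|$ completes the proof. $\square$

**Proof of Theorem 7.1(b).** Normalize $h$ as in the definition of conditioning, and write $H\sigma=\sum_x\sigma(x)h(x)$. Let $\sigma$ be any integer vector with sum zero and positive mass at most $m$, and put $f=\langle H\sigma,h\rangle$. The hypotheses and (2) give
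$$\|\sigma\|\le\|H\sigma\|\le\kappa\|\sigma\|,\qquad\int\max\{0,-\sigma(f>\xi)\}\,d\xi\le\frac\varepsilon2\|H\sigma\|^2. \tag{15}$$
In particular, $\|h(x)-h(z)\|^2\le2\kappa^2$ for all $x,z$.

Put $t=\lfloor\tau/3\rfloor$ and $q=\lfloor m/(3t)\rfloor$. Then
$$t\ge2\tau/9\ge2\kappa^2,\qquad\varepsilon t\le1,\qquad m/6\le tq\le m/3.$$

*A vector with a small projection.* Let $U\subset\mathbb R^n$ consist of the functions $\langle v,h\rangle$, each centered to have sum zero. Its dimension is at most $D$. Let $\Pi$ be the orthogonal projection onto $U$.

Choose $\zeta$ uniformly among the vectors with $q$ entries equal to $1$, $q$ entries equal to $-1$ and all others zero. By symmetry, $\mathbb E\zeta\zeta^\top$ is $2q/(n-1)$ times the projection onto the vectors of sum zero. We may therefore fix $\zeta$ with
$$\|\Pi\zeta\|^2\le\frac{2qD}{n-1}\le\frac{4qD}n. \tag{16}$$
Let $Z$ be its support. Note that $|Z|=2q<n$.

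*A score that is nearly constant off $Z$.* Consider vectors $\sigma=t\zeta+\alpha-\beta$, where $\alpha,\beta$ are nonnegative integer vectors supported off $Z$, each of mass $2tq$. Their positive mass is at most $3tq\le m$. Choose one that minimizes $\|H\sigma\|$, and put $f=\langle H\sigma,h\rangle$. Since $\alpha=\beta$ is allowed, (15) gives
$$2qt^2\le\|H\sigma\|^2\le2\kappa^2qt^2. \tag{17}$$

Let $\ell$ and $u$ be the minimum and maximum of $f$ off $Z$. Moving one unit of $\alpha$ from $x$ to $z\notin Z$ changes $\|H\sigma\|^2$ by
$$2(f(z)-f(x))+\|h(z)-h(x)\|^2\ge0.$$
Hence $f\le\ell+\kappa^2$ on the support of $\alpha$. In the same way, $f\ge u-\kappa^2$ on the support of $\beta$.

For $\ell+\kappa^2<\xi<u-\kappa^2$, it follows that $\sigma(f>\xi)\le tq-2tq=-tq$. By (15) and (17),
$$tq(u-\ell-2\kappa^2)\le\varepsilon\kappa^2qt^2.$$
Thus $u-\ell\le3\kappa^2$.

*Comparison.* Put $g=f-(u+\ell)/2$. Off $Z$, we have $g^2\le9\kappa^4/4$. On $Z$, we have $g^2\le2\kappa^2\|H\sigma\|^2\le4\kappa^4qt^2$. The centered version $f_0\in U$ of $f$ therefore satisfies
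$$\|f_0\|^2\le\|g\|^2\le\tfrac94\kappa^4n+8\kappa^4q^2t^2\le4\kappa^4n,$$
where we used $n\ge m^2$.

On the other hand, $\langle\alpha-\beta,f\rangle\le2tq\kappa^2$ and $\langle\sigma,f\rangle=\|H\sigma\|^2\ge2qt^2$. Consequently,
$$\langle\Pi\zeta,f_0\rangle=\langle\zeta,f\rangle\ge2q(t-\kappa^2)\ge qt.$$
The Cauchy–Schwarz inequality and (16) give $q^2t^2\le16\kappa^4qD$. Hence
$$D\ge\frac{qt^2}{16\kappa^4}\ge\frac{m\tau}{432\kappa^4}.\qquad\square$$

## B Related Work

### B.1 Literature on SAN and Sliced Distances

Separability, $\mathrm{FM}^*$ and max-ASW are taken from Takida et al. (2024), who build on the augmented slicing of Chen et al. (2022). Domingo-Enrich and Mroueh (2021) compare fixed-kernel and feature-learning metrics and relate them to sliced distances. Vayer and Gribonval (2023) study when kernel norms control Wasserstein distances on a class of measures. In our problem, both sides of the comparison depend on the feature map, and no ground metric is fixed. Díaz Martín et al. (2026) characterize the nonlinear slicers that are exact for one given pair. We know of no earlier bounds on the width required for batch separability.

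### B.2 Literature on Antipodal Sets and Origins of the Tools

The closest geometric results are those of Danzer and Grünbaum (1962) and Naszódi et al. (2025). The latter allow arbitrary affine projections, and their volume argument gives an exponent of order $D/k$. Corollary 6.5 concerns the orthogonal version that they propose. Its upper bounds make no claim about arbitrary affine projections.

Several ingredients are classical. The rank bounds (4) and (5) are treated by Alon (2009). Identity (13) underlies Fiedler's correspondence, and its contraction property is the elementary case of Beurling and Deny (1958). Random sign vectors were used to construct acute sets by Erdős and Füredi (1983). Optimizing a multiset to match a feature mean is the idea of herding (Chen et al., 2010), and approximating each point from its predecessors recalls Vecchia (1988). The new steps are the penalized tests in Lemmas 4.1 and 4.2, their combination in Proposition 4.3, and the lower bound in Theorem 7.1.

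### B.3 Limitations

**Uniformity.** Our bounds concern one feature map and the worst pair of batches, with repetitions allowed. They do not apply to a discriminator refitted for each pair, or to separability for typical batches. They therefore do not conflict with the empirical results for SAN. We treat the unweighted condition, which is the one attached to the hinge and Wasserstein generator losses.

**Remaining gaps.** For superpolynomial $n$, a factor of at most $O(\log m)$ remains, and Corollary 6.4 ties it to the corresponding problem for incoherent sets. Theorem 7.1 leaves a factor $O(\log n)$, and its lower bound assumes bounded conditioning.
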